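# Distances Before Derivatives: An Elementary Proof of Latent SDE Identifiability via Diffusion Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Li, Gong and Zhang (2026) proved that two diagonal noise regimes with distinct variance ratios determine the coordinates and the drift of a nonlinearly observed stochastic differential equation (SDE), up to permutation, scaling and translation. We give a short proof of their theorem that uses no stochastic calculus. The probability of moving from near $a$ to near $b$ in a short time $h$ is roughly $\exp(-|b-a|^2/2h)$, in the norm defined by the noise. This one estimate shows both that the process visits every region and that the change of coordinates between two equivalent models preserves distances. That change of coordinates is therefore affine, and one matrix identity makes it monomial. The only probabilistic tools are the Gaussian density and the reflection principle. The proof also needs less than the original: the observation maps may be homeomorphisms, and only the laws of pairs of observations must agree.

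## 1 Introduction

Causal representation learning asks when hidden variables, and the dependencies among them, are determined by nonlinear measurements. Wang et al. [1] answered this question for additive-noise SDEs observed in two environments. If the noise covariances are diagonal and each coordinate's variance changes by a different factor, then the latent coordinates are unique up to order, scale and origin. The drift may be any continuous vector field for which the equation is well posed. This paper gives a simpler proof of that result.

**Motivation.** The proof in [1] is infinitesimal. It derives an equation for the Jacobian of the coordinate change along sample paths, extends that equation to all states, and solves it at each state. Along the way it uses Itô's formula, quadratic variation, Novikov's criterion, Girsanov's theorem, the support of Wiener measure, regular conditional laws and Lévy's characterization. Yet an additive-noise SDE contains no stochastic integral: it is an ordinary integral equation forced by a Brownian path. One may hope for a proof at that level.

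**Challenges.** The drift has no growth bound and the initial law is arbitrary, so neither moments nor transition densities are given. The conclusion holds on all of $\mathbb R^d$, so the proof must show that no region is missed. Finally, a nonlinear map must be shown to be affine. We handle the first difficulty by confining the path to a ball for a short time, outside an event of negligible probability. The other two then follow from the same estimate on rapid transitions.

**Contributions.** ① We prove the main theorem of [1] in full, together with its linear case and its graph corollary, without Itô calculus, martingales or changes of measure. ② We remove the separate support argument, which becomes a two-sentence consequence of the distance estimate, and we replace the field of Jacobians by one constant matrix. ③ At no extra cost, we drop all smoothness of the observation maps, an extension left open in [1].

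## 2 Problem setup and target

Fix $T>0$. For each environment $e\in\{1,2\}$, we compare two models on $\mathbb R^d$:

$$
\begin{aligned}
z_t^{(e)}&=z_0^{(e)}+\int_0^t f(z_u^{(e)})\,du+G_eW_t^{(e)}, & x_t^{(e)}&=g(z_t^{(e)}),\\
\tilde z_t^{(e)}&=\tilde z_0^{(e)}+\int_0^t \tilde f(\tilde z_u^{(e)})\,du+\tilde G_e\tilde W_t^{(e)}, & \tilde x_t^{(e)}&=\tilde g(\tilde z_t^{(e)}).
\end{aligned}
\tag{1}
$$

Each latent process is a weak solution on $[0,T]$. That is, it has continuous paths, satisfies its equation almost surely, and is adapted to a filtration for which its driving process is a standard $d$-dimensional Brownian motion. The initial laws are arbitrary. The matrices $G_e,\tilde G_e$ are $d\times d$, and we put $\Sigma_e=G_eG_e^\top$ and $\tilde\Sigma_e=\tilde G_e\tilde G_e^\top$.

A matrix is *monomial* if it equals $\Pi\Lambda$, where $\Pi$ is a permutation matrix and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ is invertible. We write $\pi$ for the permutation with $\Pi_{\pi(j),j}=1$. The causal graph at the state $z$ has an edge $j\to i$ when $\partial_jf_i(z)\ne0$.

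The target is to show that, if the two models produce the same observations in law, then $\varphi=\tilde g^{-1}\circ g$ is affine with a monomial linear part and carries $f$ to $\tilde f$.

## 3 Identifiability theory

**Assumptions.**

> **(H1) Observation maps.** The maps $g,\tilde g$ are homeomorphisms of $\mathbb R^d$.
>
> **(H2) Equal pair laws.** For each $e$ and all $0\le s<t\le T$, the pairs $(x_s^{(e)},x_t^{(e)})$ and $(\tilde x_s^{(e)},\tilde x_t^{(e)})$ have the same law.
>
> **(H3) Diagonal noise.** The four matrices $\Sigma_e,\tilde\Sigma_e$ are diagonal and positive definite.
>
> **(H4) Distinct ratios.** No two of the diagonal entries $r_1,\dots,r_d$ of $\Sigma_2\Sigma_1^{-1}$ are equal.
>
> **(H5) Drifts.** The maps $f,\tilde f$ are continuous.

Each of these follows from the corresponding assumption (S1)–(S5) of [1]. There, (S1) asks for $C^2$ diffeomorphisms, (S2) asks for equal laws of whole paths, and (S5) also asks for uniqueness in law. Conditions (S3) and (S4) are unchanged. The three statements below therefore contain Theorem 3.1, Theorem 3.2 and Corollary 3.4 of [1].

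### 3.1 Linear OU systems

The Ornstein–Uhlenbeck (OU) case has the most explicit conclusion. We will read it off from the general theorem.

**Theorem 3.1 (Linear drifts).** *Let $f(z)=Az$ and $\tilde f(z)=\tilde Az$, and assume (H1)–(H4). Then $\varphi(z)=Lz+c$ for a monomial matrix $L=\Pi\Lambda$ and a vector $c$, and*

$$
\tilde\Sigma_e=L\Sigma_eL^\top\quad(e=1,2),\qquad \tilde AL=LA,\qquad \tilde Ac=0.
$$

*Moreover, $A_{ij}\neq0$ if and only if $\tilde A_{\pi(i)\pi(j)}\neq0$.*

### 3.2 General latent SDEs

**Theorem 3.2 (Continuous drifts).** *Under (H1)–(H5), there are a monomial matrix $L=\Pi\Lambda$ and a vector $c$ such that, for all $z\in\mathbb R^d$ and $e\in\{1,2\}$,*

$$
\varphi(z)=Lz+c,\qquad \tilde\Sigma_e=L\Sigma_eL^\top,\qquad \tilde f(Lz+c)=Lf(z).
$$

*In particular, $D\varphi\equiv L$.*

**Proof sketch.** Over a short time, the drift barely moves the path unless the noise makes a very large excursion. The probability of passing between two small balls therefore has a Gaussian exponential rate, which reveals the distance between them. The two models share these probabilities, so $\varphi$ is an isometry between the noise norms in each environment. Hence $\varphi$ is affine and $\tilde\Sigma_e=L\Sigma_eL^\top$. Eliminating $L^\top$ between these two identities leaves at most one nonzero entry in each row of $L$. The drift is then recovered from the mean of a truncated increment. Appendix A gives the complete proof.

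**Corollary 3.3 (Causal graphs).** *If, in addition, $f$ and $\tilde f$ are $C^1$, then $D\tilde f(Lz+c)=L\,Df(z)\,L^{-1}$ for every $z$. The graph of $f$ at $z$ contains $j\to i$ exactly when the graph of $\tilde f$ at $Lz+c$ contains $\pi(j)\to\pi(i)$.*

## 4 Related work

The theorem is due to Wang et al. [1], whose proof is the only earlier one we know. Singer and Coifman [2] used local covariances to recover latent Itô coordinates. Hasan et al. [3] proved identifiability up to isometry from consecutive observations, for an Euler–Maruyama model with a differentiable observation map. Zimmermann et al. [4] showed, in contrastive learning, that matching the laws of pairs forces an isometry and hence an affine map. Our proof follows that pattern, although the pair laws here have no explicit form. The step from two diagonal covariances to a monomial matrix is the generalized-eigenvalue argument of linear source separation [5].

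The probabilistic ideas are classical. Varadhan [6] showed that short-time transition probabilities encode distance; see [7] for a version between sets. Discarding the drift outside an exponentially unlikely event is a standard device of large deviations [8]. The description of a drift by truncated first moments goes back to Feller [9]. In geometry, it is known that diffusion determines a manifold up to isometry [10], and Varadhan's formula has been used to show that maps preserving heat kernels preserve distances [11].

We invoke none of these results. Our contribution is the observation that a crude form of Varadhan's estimate, provable in a few lines under the present hypotheses, replaces both the Jacobian calculation and the support lemma of [1].

## 5 Discussion and limitations

The two proofs compare as follows.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Constrain $\varphi$ | Path coupling, Itô's formula, quadratic variation | Gaussian estimate (Lemma A.2) |
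| Reach every state | Novikov, Girsanov, support of Wiener measure | The same estimate |
| Allow any initial law | Regular conditional laws, monotone classes | Choose a ball of positive mass |
| Make $\varphi$ monomial affine | Whitening, spectral lemma at each state, connectedness | Polarization, one matrix identity |
| Identify the drift | Innovation representation, Lévy's theorem, local martingales | Symmetry of the noise (Lemma A.3) |

Because $\varphi$ is never differentiated, Theorem 3.2 covers the LeakyReLU mixing maps that [1] tests numerically but leaves outside its theory.

The argument uses arbitrarily short lags and rare transitions, so it does not suggest a practical estimator. It relies on the noise being additive. It also shows only that each ball is visited at some time, whereas the support lemma of [1] gives every positive time. The theorem does not need that stronger statement.

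## References

[1] Y. Wang, W. Wang, H. Li, M. Gong and K. Zhang. Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.

[2] A. Singer and R. R. Coifman. Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.* 25:226–239, 2008.

[3] A. Hasan, J. M. Pereira, S. Farsiu and V. Tarokh. Identifying latent stochastic differential equations. arXiv:2007.06075.

[4] R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge and W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021. arXiv:2102.08850.

[5] L. Parra and P. Sajda. Blind source separation via generalized eigenvalue decomposition. *J. Mach. Learn. Res.* 4:1261–1269, 2003.

[6] S. R. S. Varadhan. Diffusion processes in a small time interval. *Comm. Pure Appl. Math.* 20:659–685, 1967.

[7] M. Hino and J. A. Ramírez. Small-time Gaussian behavior of symmetric diffusion semigroups. *Ann. Probab.* 31:1254–1295, 2003.

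[8] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[9] W. Feller. Zur Theorie der stochastischen Prozesse. *Math. Ann.* 113:113–160, 1936.

[10] W. Arendt, M. Biegert and A. F. M. ter Elst. Diffusion determines the manifold. arXiv:0806.0437.

[11] S. Honda and J. Lu. Gel'fand's inverse problem under Ricci curvature bounds. arXiv:2602.14527, 2026.

## Appendix A: Deferred technical material

### A.1 Auxiliary lemmas

Let $z$ be one process of the form (1), with continuous drift $f$ and invertible noise matrix $G$. Put $\Sigma=GG^\top$. We use the *noise norm*

$$
|v|=\|G^{-1}v\|_2=(v^\top\Sigma^{-1}v)^{1/2}
$$

and write $B(a,\rho)$ for its open balls.

Fix $s\in[0,T)$, $a\in\mathbb R^d$ and $\varepsilon>0$ such that the event $U=\{z_s\in B(a,\varepsilon)\}$ has positive probability. Write

$$
z_{s+u}=z_s+N_u+I_u,\qquad N_u=G(W_{s+u}-W_s),\qquad I_u=\int_s^{s+u}f(z_t)\,dt.
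\tag{2}
$$

The process $N$ is independent of $U$. All limits in $h$ are taken as $h\downarrow0$.

**Lemma A.1 (The drift is negligible over short times).** *Fix $R>0$ and let $Q_h=\{\max_{u\le h}|N_u|\le R\}$. Then $\mathbb P(Q_h^c)\le4d\exp(-R^2/(2dh))$. For all small $h$, we have $\max_{u\le h}|I_u|<\varepsilon$ on $U\cap Q_h$.*

*Proof.* For a standard real Brownian motion $w$ and $x>0$, the reflection principle gives

$$
\mathbb P\big(\max_{u\le h}w_u\ge x\big)=2\,\mathbb P(w_h\ge x)\le2\exp(-x^2/(2h)).
$$

Apply this to the $2d$ signed coordinates of $G^{-1}N$, with $x=R/\sqrt d$, to get the first claim.

Let $C$ bound $|f|$ on $B(a,R+2\varepsilon)$, and let $Ch<\varepsilon$. Suppose that, on $U\cap Q_h$, the function $|I_u|$ first reaches $\varepsilon$ at a time $\tau\le h$. By (2), the path stays in $B(a,R+2\varepsilon)$ during $[s,s+\tau]$. Hence $|I_\tau|\le Ch<\varepsilon$, a contradiction. ∎

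**Lemma A.2 (Rapid transitions measure distance).** *For $b\in\mathbb R^d$, let*

$$
p_h=\mathbb P\big(z_s\in B(a,\varepsilon),\ z_{s+h}\in B(b,3\varepsilon)\big).
$$

*Then $p_h>0$ for all small $h$, and, with $y_+=\max(y,0)$,*

$$
-|b-a|^2-o(1)\ \le\ 2h\log p_h\ \le\ -(|b-a|-5\varepsilon)_+^2+o(1).
$$

*Proof.* Put $v=b-a$. For every $\rho>0$,

$$
2h\log\mathbb P\big(N_h\in B(v,\rho)\big)\longrightarrow-(|v|-\rho)_+^2.
\tag{3}
$$

Indeed, $N_h$ has density $\kappa h^{-d/2}\exp(-|y|^2/(2h))$ for a constant $\kappa$. On $B(v,\rho)$, the function $|y|$ is at least $(|v|-\rho)_+$, and for each $\delta>0$ it is within $\delta$ of that value on a fixed set of positive volume.

Apply Lemma A.1 with $R=\sqrt d\,(|v|+1)$. For small $h$, on $U\cap Q_h$,

$$
|(z_{s+h}-b)-(N_h-v)|=|(z_s-a)+I_h|<2\varepsilon.
$$

Since $N$ is independent of $U$, it follows that

$$
\mathbb P(U)\,\mathbb P\big(N_h\in B(v,\varepsilon)\big)-\mathbb P(Q_h^c)\ \le\ p_h\ \le\ \mathbb P\big(N_h\in B(v,5\varepsilon)\big)+\mathbb P(Q_h^c).
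$$

The error $\mathbb P(Q_h^c)$ is at most $4d\exp(-(|v|+1)^2/(2h))$. By (3), its ratio to either main term tends to zero. Thus $p_h>0$ for small $h$, and (3) gives both bounds. ∎

**Lemma A.3 (Truncated increments measure drift).** *Let $\chi(v)=v\,\mathbf 1_{\{|v|<2\varepsilon\}}$ and $m_h=h^{-1}\,\mathbb E[\chi(z_{s+h}-z_s)\mid U]$. Then*

$$
\limsup_{h\downarrow0}|m_h-f(a)|\ \le\ \omega_f(\varepsilon):=\sup_{y\in B(a,3\varepsilon)}|f(y)-f(a)|.
$$

*Proof.* Apply Lemma A.1 with $R=\varepsilon$. For small $h$, on $U\cap Q_h$, we have $|z_{s+u}-z_s|<2\varepsilon$ for all $u\le h$. On this event, therefore,

$$
\chi(z_{s+h}-z_s)=N_h+I_h,\qquad |I_h-hf(a)|\le h\,\omega_f(\varepsilon).
$$

Independence and the symmetry $N\mapsto-N$ give $\mathbb E[N_h\mathbf 1_{Q_h}\mid U]=0$. Using $|\chi|\le2\varepsilon$ on $Q_h^c$, we obtain

$$
|m_h-f(a)|\le\omega_f(\varepsilon)+\big(2\varepsilon/h+|f(a)|\big)\,\mathbb P(Q_h^c).
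$$

The last term tends to zero. ∎

### A.2 Proof of Theorem 3.2

In Steps 1 and 2, fix an environment and omit its index. Write $|\cdot|_\sim$ and $\tilde B$ for the noise norm and the balls of the second model.

**Step 1: Every ball is visited.**

Given $b$ and $\varepsilon>0$, countably many balls of radius $\varepsilon$ cover $\mathbb R^d$, so $\mathbb P(z_0\in B(a,\varepsilon))>0$ for some $a$. Lemma A.2 with $s=0$ then gives $\mathbb P(z_h\in B(b,3\varepsilon))>0$ for some $h<T$.

**Step 2: The map $\varphi$ preserves distances.**

Fix $a,b\in\mathbb R^d$ and $\eta>0$. By continuity, choose $\varepsilon>0$ with

$$
\varphi(B(a,\varepsilon))\subset\tilde B(\varphi(a),\eta),\qquad \varphi(B(b,3\varepsilon))\subset\tilde B(\varphi(b),3\eta).
$$

By Step 1, choose $s<T$ with $\mathbb P(z_s\in B(a,\varepsilon))>0$. By (H2), the pair $(\tilde z_s,\tilde z_{s+h})$ has the law of $(\varphi(z_s),\varphi(z_{s+h}))$. Hence $\mathbb P(\tilde z_s\in\tilde B(\varphi(a),\eta))>0$, and

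$$
\mathbb P\big(z_s\in B(a,\varepsilon),\ z_{s+h}\in B(b,3\varepsilon)\big)\le\mathbb P\big(\tilde z_s\in\tilde B(\varphi(a),\eta),\ \tilde z_{s+h}\in\tilde B(\varphi(b),3\eta)\big).
$$

Apply the lower bound of Lemma A.2 to the left side and its upper bound to the right side. This gives

$$
|\varphi(b)-\varphi(a)|_\sim-5\eta\le|b-a|.
$$

Let $\eta\downarrow0$. Exchanging the two models replaces $\varphi$ by $\varphi^{-1}$ and gives the reverse inequality. Thus, in each environment,

$$
|\varphi(b)-\varphi(a)|_\sim=|b-a|\qquad(a,b\in\mathbb R^d).
\tag{4}
$$

**Step 3: The map $\varphi$ is affine.**

Put $c=\varphi(0)$ and $\psi=\varphi-c$. By (4) and polarization, $\langle\psi(a),\psi(b)\rangle_\sim=\langle a,b\rangle$ for the noise inner products of the first environment. So $\psi$ takes an orthonormal basis $(u_i)$ to an orthonormal basis, and

$$
\psi(z)=\sum_i\langle\psi(z),\psi(u_i)\rangle_\sim\,\psi(u_i)=\sum_i\langle z,u_i\rangle\,\psi(u_i).
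$$

Hence $\varphi(z)=Lz+c$ with $L$ invertible. For each $e$, equation (4) now reads $L^\top\tilde\Sigma_e^{-1}L=\Sigma_e^{-1}$, that is, $\tilde\Sigma_e=L\Sigma_eL^\top$.

**Step 4: The matrix $L$ is monomial.**

The two covariance identities give $\tilde\Sigma_2\tilde\Sigma_1^{-1}L=L\Sigma_2\Sigma_1^{-1}$. By (H3), we may write $\tilde\Sigma_2\tilde\Sigma_1^{-1}=\operatorname{diag}(\tilde r_i)$, so

$$
(\tilde r_i-r_j)L_{ij}=0\qquad\text{for all }i,j.
$$

By (H4), each row of $L$ has at most one nonzero entry. An invertible matrix with this property is monomial.

**Step 5: The drifts agree.**

The process $L^{-1}(\tilde z^{(1)}-c)$ has the form (1), with drift $\hat f(z)=L^{-1}\tilde f(Lz+c)$ and noise covariance $\Sigma_1$. By (H2), it has the same pair laws as $z^{(1)}$.

Given $a$ and $\varepsilon>0$, choose $s$ by Step 1 so that $\mathbb P(z_s^{(1)}\in B(a,\varepsilon))>0$. The vector $m_h$ of Lemma A.3 is the same for these two processes. Therefore

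$$
|f(a)-\hat f(a)|\le\omega_f(\varepsilon)+\omega_{\hat f}(\varepsilon).
$$

By (H5), the right side tends to zero with $\varepsilon$. Thus $\tilde f(La+c)=Lf(a)$ for every $a$. ∎

### A.3 Proofs of Corollary 3.3 and Theorem 3.1

*Proof of Corollary 3.3.* Differentiating the drift identity gives $D\tilde f(Lz+c)\,L=L\,Df(z)$. The $(\pi(i),j)$ entry of this equation is

$$
\lambda_j\,\partial_{\pi(j)}\tilde f_{\pi(i)}(Lz+c)=\lambda_i\,\partial_jf_i(z),
$$

and $\lambda_i,\lambda_j\neq0$. ∎

*Proof of Theorem 3.1.* Linear drifts satisfy (H5), so Theorem 3.2 applies and gives $\tilde A(Lz+c)=LAz$ for all $z$. Taking $z=0$ gives $\tilde Ac=0$, and then $\tilde AL=LA$. The statement about nonzero entries is Corollary 3.3. ∎
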